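# The Price of Neutrality in Private Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a differentially private voting rule loses anything by treating the alternatives symmetrically. For the approximate Pareto, Condorcet, and Condorcet loser axioms of Li, Liu, Xia, Cao, and Wang, it does not. For their approximate SD-efficiency, it does. With $m$ alternatives, $n\geqslant m^2\ln m$ voters, and any privacy budget $\epsilon$, the best level of SD-efficiency is $1-\exp(-\Theta(\ln m+n\epsilon/\sqrt m))$, whereas the best level of a neutral rule is $1-\exp(-\Theta(\ln m+n\epsilon/m))$. The faster rate is attained by an anonymous and monotone rule. It is also lost if a Pareto-dominated alternative may never be more likely to win than its dominator, and we determine this three-way tradeoff up to constant factors in the exponent.

## 1 Introduction

A voting rule is *neutral* if its outcome does not depend on the names of the alternatives. For randomized rules, neutrality is usually considered harmless, since one can rename the alternatives at random before running the rule.

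Li et al. [14] studied how well voting axioms can be approximated under *differential privacy* (DP). They introduced quantitative versions of several axioms, and most of their upper bounds assume neutrality. Random renaming preserves DP and their versions of Pareto efficiency, the Condorcet criterion, and the Condorcet loser criterion. For these axioms, the assumption loses nothing.

Their $\gamma$-SD-efficiency is different. A mixture of efficient lotteries can be inefficient, so random renaming may destroy it. Without privacy this causes no difficulty, as random dictatorship is neutral and SD-efficient for strict preferences. With privacy, it raises the following question.

<p align="center"><em>Can a private voting rule become more efficient by giving up neutrality?</em></p>

### 1.1 Our contributions

We measure a rule by its *efficiency exponent* $\mathcal E=\ln\frac1{1-\gamma}$, where $\gamma$ is its level of SD-efficiency. Larger values are better. Propositions 3 and 4 of [14] give a rule with $\mathcal E\geqslant\ln((m-1)e^\epsilon+1)$ and show that $\mathcal E\leqslant\ln((m-1)e^{n\epsilon}+1)$ for neutral rules. (A stronger lower bound listed in Table 2 of [14] is incorrect; see Remark 1.)

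First, we determine the order of the best exponent among all private rules. Second, we show that neutrality reduces its leading term by a factor of order $\sqrt m$. To reach the same very small inefficiency, a neutral rule therefore needs $\Theta(\sqrt m)$ times as many voters. Third, we show that the Pareto and Condorcet axioms each force at least the same loss, even for non-neutral rules. Table 1 collects these results.

**Table 1.** The best exponent of an $\epsilon$-DP rule, for all $\epsilon>0$ and $n\geqslant m^2\ln m$. All hidden constants are absolute.

| Additional axiom | Best exponent | Reference |
|---|---|---|
| None, or anonymity and monotonicity | $\Theta(\ln m+n\epsilon/\sqrt m)$ | Theorem 1 |
| Neutrality | $\Theta(\ln m+n\epsilon/m)$ | Theorem 2 |
| $\beta$-Pareto efficiency, $0<\beta\leqslant1$ | $\Theta(\ln m+n\epsilon/m+\min\{\ln\frac1\beta,\ n\epsilon/\sqrt m\})$ | Theorem 3 |
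| $1$-Condorcet or $1$-Condorcet loser criterion | $O(\ln m+n\epsilon/m)$ | Theorem 4 |

We have not optimized the constants. The separation is asymptotic in $m$, and our explicit bounds exhibit it only for $m$ above about $2\cdot10^{15}$.

### 1.2 Related work and discussions

The closest work is [14], which extends the study of private Condorcet methods in [13]. We use its definitions and the numbering of its arXiv version. More recently, Hillebrand et al. [10] studied the margin of victory needed to announce a winner privately, and Sakaue et al. [18] studied privacy together with metric distortion. Their objectives differ from SD-efficiency. In private selection, McKenna and Sheldon [16] take symmetry as a regularity condition on mechanisms. We know of no earlier result in which neutrality changes the optimal rate of a private voting rule. That mixing can destroy SD-efficiency is well known [2,4]; see [5] for a survey.

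Our proofs borrow several ideas. Volume arguments for DP appear in Hardt and Talwar [9], and topological obstructions to stable algorithms and rounding schemes appear in [6,19]. Our Jacobian estimate follows the standard proof of Besicovitch's cube inequality [3]. Our rules are exponential mechanisms [17]. The non-neutral one uses a nearly Euclidean subspace of $\ell_1$, in the spirit of Kashin [11], built from cubic phase sequences like those of Alltop [1].

## 2 Preliminaries

Let $A$ be a set of $m\geqslant2$ alternatives. A *vote* is a linear order on $A$, and a *profile* $P$ consists of $n$ votes. A *rule* $f$ assigns to each profile a lottery $f_P$ in the probability simplex $\Delta(A)$. We write $x(U)=\sum_{a\in U}x_a$ for $x\in\mathbb R^A$, and $u$ for the uniform lottery. Throughout, $k=\lfloor m/2\rfloor$.

**Differential privacy [8].** A rule is *$\epsilon$-DP* if $f_P(a)\leqslant e^\epsilon f_{P'}(a)$ for all $a$ whenever $P$ and $P'$ differ in one vote. In particular, $f_P(a)\propto e^{s_a(P)}$ is $\epsilon$-DP if one vote changes each $s_a$ by at most $\epsilon/2$ [17].

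**Axioms of voting.** A rule is *anonymous* if it ignores the order of the votes, and *neutral* if $f_{\sigma P}(\sigma a)=f_P(a)$ for every permutation $\sigma$ of $A$. It is *monotone* if moving an alternative up in one vote never lowers its probability. A *Condorcet winner* beats every other alternative by a strict majority, and a *Condorcet loser* is so beaten by every other alternative. The following axioms are from [13,14].

- *$\beta$-Pareto efficiency:* $f_P(a)\geqslant\beta f_P(b)$ whenever all voters prefer $a$ to $b$.
- *$\alpha$-Condorcet criterion:* $f_P(a)\geqslant\alpha f_P(b)$ whenever $a\ne b$ and $a$ is the Condorcet winner.
- *$\eta$-Condorcet loser criterion:* $f_P(a)\geqslant\eta f_P(b)$ whenever $a\ne b$ and $b$ is the Condorcet loser.

An *upper set* of a vote consists of its $r$ best alternatives, for some $1\leqslant r\leqslant m-1$. Let $\mathcal U(P)$ be the family of upper sets of the votes in $P$.

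**Definition 1 ($\gamma$-SD-Efficiency [14]).** A rule $f$ is *$\gamma$-SD-efficient* if for every profile $P$ and lottery $\xi$ there is $U\in\mathcal U(P)$ with $\gamma\,\xi(U)\leqslant f_P(U)$.

This is the form given in Lemma 1 of [14]. It says that no lottery improves on $f_P$ by a factor greater than $1/\gamma$ on every upper set of every voter. Let $\gamma(f)$ be the largest such $\gamma\leqslant1$, and put $\mathcal E(f)=\ln\frac1{1-\gamma(f)}$.

## 3 DP-Efficiency Tradeoff

This section determines the best exponent when no other axiom is imposed. Full proofs omitted here are in Appendix A.

We begin with two tests for efficiency. Call a profile *separated* if no alternative is first in one vote and last in another. Let
$$B=\{z\in\mathbb R^A: z(A)=0,\ \|z\|_\infty\leqslant4m\}.$$
A vector $z\in B$ *certifies* a vote if $z(U)\geqslant1$ for each of its upper sets $U$. It certifies a profile, or a distribution over votes, if it certifies every vote that occurs in it.

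**Lemma 1.** *Let $f$ be a rule and $\theta>0$.*

*(a) Suppose that at every separated profile, some alternative that is last in some vote has probability at most $\theta$. Then $\mathcal E(f)\geqslant\ln(1/\theta)$.*

*(b) Suppose that $z$ certifies $P$ and that $f_P(a)\geqslant\theta$ whenever $z_a<0$. Then $\mathcal E(f)\leqslant\ln(4m/\theta)$.*

*Proof.* (a) Assume $\theta<1$ and fix $P$ and $\xi$. If $P$ is not separated, then $\mathcal U(P)$ contains some $\{a\}$ and its complement, and one of them has $\xi(U)\leqslant f_P(U)$. Otherwise, let $b$ be the given alternative. Then $U=A\setminus\{b\}$ has $(1-\theta)\xi(U)\leqslant f_P(U)$.

(b) The vector $\xi=f_P+\theta z/(4m)$ is a lottery. Some $U\in\mathcal U(P)$ has $\gamma(f)\xi(U)\leqslant f_P(U)\leqslant\xi(U)-\theta/(4m)$. Hence $1-\gamma(f)\geqslant\theta/(4m)$. ∎

By part (a), the rule that always returns $u$ has exponent at least $\ln m$. Our upper bounds contain the error term
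$$R=\epsilon\sqrt{2n\ln(4m)}+2\ln m+3,$$
which is $O(\ln m+n\epsilon/m)$ when $n\geqslant m^2\ln m$.

**Proposition 1 (SD-Efficiency, Upper Bound).** *Every $\epsilon$-DP rule satisfies $\mathcal E(f)\leqslant2\cdot10^5\,n\epsilon/\sqrt m+R$.*

*Proof Sketch.* We build a family of random profiles indexed by $z\in B$, in which each boundary point $z$ certifies its own profiles. The vectors of expected log-probabilities along this family fill a small volume, so they miss a point of a cube of side $O(n\epsilon/\sqrt m)$. Brouwer's theorem then yields a profile to which Lemma 1(b) applies.

For the lower bound, let $\mathsf{top}_a$ and $\mathsf{last}_a$ be the fractions of voters who rank $a$ first and last. Lemma 1(a) suggests the following neutral rule.

> **Mechanism 1: Top-Last Exponential Mechanism (TopLastEXP)**
>
> Return $a$ with probability proportional to $\exp\big(n\epsilon(\mathsf{top}_a-\mathsf{last}_a)/4\big)$.

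**Proposition 2 (Neutral Lower Bound).** *TopLastEXP is $\epsilon$-DP, anonymous, neutral, monotone, and $1$-Pareto efficient. It meets the hypothesis of Lemma 1(a) with $\theta=e^{-n\epsilon/m}$.*

At a separated profile, $\mathsf{top}$ and $\mathsf{last}$ are far apart in $\ell_1$, yet each coordinate may differ by only $O(1/m)$. To do better, we let every score depend on all coordinates. We use the following matrices, which are fixed before the election.

**Lemma 2.** *Let $m\geqslant10^{13}$ and $\rho=300/\sqrt m$. There are real $m\times m$ matrices $S,T$ such that $S$ is skew-symmetric, all entries of $S$ and $I-T$ have absolute value at most $\rho$, and*
$$\|Tv\|_1\leqslant7\,\|Sv-c\mathbf 1\|_1\qquad\text{for all }v\in\mathbb R^m,\ c\in\mathbb R.\tag{1}$$

Let $\operatorname{clip}$ truncate each coordinate of a vector to $[-1/m,1/m]$, and let $\tau=1/400$.

> **Mechanism 2: Skew Exponential Mechanism (SkewEXP)**
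>
> 1. If $m<10^{13}$, return the output of TopLastEXP.
> 2. Compute $v=\mathsf{last}-(\mathsf{top}+u)/2$.
> 3. Compute the penalties $F=Sv+\tau\operatorname{clip}(v-Tv)+8\rho v$.
> 4. Return $a$ with probability proportional to $\exp\big(-n\epsilon F_a/(36\rho)\big)$.

**Proposition 3 (SD-Efficiency, Lower Bound).** *SkewEXP is $\epsilon$-DP, anonymous, and monotone. It meets the hypothesis of Lemma 1(a) with $\theta=\exp(-10^{-7}n\epsilon/\sqrt m)$.*

*Proof Sketch.* One vote changes each penalty by only $O(1/(n\sqrt m))$. Even so, the average penalty of the last-ranked alternatives exceeds the minimum penalty by $\Omega(1/m)$. The clipped term provides this gap when $Tv$ is small, and (1) provides it when $Tv$ is large. The term $8\rho v$ ensures monotonicity.

Propositions 1 and 3, together with the uniform rule, give our first theorem.

**Theorem 1.** *For $n\geqslant m^2\ln m$, the best exponent of an $\epsilon$-DP rule is $\Theta(\ln m+n\epsilon/\sqrt m)$. The same holds among anonymous and monotone rules.*

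## 4 Tradeoff between SD-Efficiency and Other Axioms under DP

We now impose a second axiom. Full proofs omitted here are in Appendix B.

Neutrality is free for the three axioms listed before Definition 1. Given $f$, the rule $\bar f_P(a)=\frac1{m!}\sum_\sigma f_{\sigma P}(\sigma a)$ is neutral. DP and these axioms are systems of linear inequalities that are invariant under renaming, so $\bar f$ inherits them with the same parameters.

**Lower bounds.** TopLastEXP is both neutral and $1$-Pareto efficient. For other values of $\beta$ we use two further rules. One is BordaEXP, which returns $a$ with probability proportional to $\exp(\epsilon\,\mathsf{Borda}(a)/(2m-2))$, where $\mathsf{Borda}(a)$ sums over the votes the number of alternatives below $a$. It is $\epsilon$-DP and $e^{n\epsilon/(2m-2)}$-Pareto efficient [14, Proposition 2].

**Proposition 4.** *(a) For $0<\beta\leqslant1/m$, some $\epsilon$-DP and $\beta$-Pareto efficient rule has*
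$$\mathcal E\geqslant\min\{\ln(1/\beta),\ 10^{-7}n\epsilon/\sqrt m\}-\ln2.$$
*(b) BordaEXP has $\mathcal E\geqslant n\epsilon/(2m-2)-\ln m$.*

**Neutrality against SD-efficiency.** The next theorem, compared with Theorem 1, answers our question.

**Theorem 2.** *For $m\geqslant4$, every neutral $\epsilon$-DP rule satisfies $\mathcal E(f)\leqslant2n\epsilon/k+R$. For all $m\geqslant2$ and $n\geqslant m^2\ln m$, the best exponent of a neutral $\epsilon$-DP rule is $\Theta(\ln m+n\epsilon/m)$.*

*Proof Sketch.* We split the alternatives into pairs $(a_i,b_i)$ and choose votes for which moving equal mass from each $b_i$ to $a_i$ benefits everyone. Only a $2/k$ fraction of the votes distinguish the two members of any given pair. A neutral private rule therefore cannot make $b_i$ much less likely than $a_i$.

*Remark 1.* Table 2 of [14] lists a level of SD-efficiency for BordaEXP that would give $\mathcal E\geqslant n/4$ at $\epsilon=1$. BordaEXP is neutral, so Theorem 2 refutes this entry for $m\geqslant18$ and large $n$. The listed value arises from a profile with a common top choice, which is not the worst case. Proposition 4(b) gives the correct order as $n\to\infty$.

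**Pareto efficiency against SD-efficiency.** Exact SD-efficiency implies Pareto efficiency. Under DP, the two conflict. For large $m$ and $n$, a rule with the optimal exponent must sometimes make a Pareto-dominated alternative $e^{\Omega(n\epsilon/\sqrt m)}$ times as likely as its dominator.

**Theorem 3.** *For $0<\beta\leqslant1$, every $\epsilon$-DP and $\beta$-Pareto efficient rule satisfies $\mathcal E(f)\leqslant6n\epsilon/k+\ln(1/\beta)+R$. For $n\geqslant m^2\ln m$, the best exponent of such a rule is*
$$\Theta\Big(\ln m+\frac{n\epsilon}m+\min\Big\{\ln\frac1\beta,\ \frac{n\epsilon}{\sqrt m}\Big\}\Big).$$

*Proof Sketch.* We repeat the fixed-point argument using votes that reverse at most three adjacent pairs of a fixed cyclic order. Pareto efficiency then limits how much the log-probabilities can oscillate around the cycle.

A rule with $\beta>1$ is also $1$-Pareto efficient. By Proposition 4(b), the best exponent therefore remains $\Theta(n\epsilon/m)$ as $n\to\infty$ throughout the range $1\leqslant\beta\leqslant e^{n\epsilon/(2m-2)}$.

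**Condorcet consistency against SD-efficiency.** Theorems 4 and 5 of [14] bound the exponent by roughly $n\epsilon$ for neutral rules satisfying a Condorcet axiom. We gain a factor of order $m$ and drop neutrality.

**Theorem 4.** *Let $m\geqslant4$ and $0<\alpha\leqslant1$. If an $\epsilon$-DP rule satisfies the $\alpha$-Condorcet criterion or the $\alpha$-Condorcet loser criterion, then $\mathcal E(f)\leqslant8n\epsilon/k+20\epsilon+\ln(4m^2/\alpha)$.*

For $m\leqslant3$, the last row of Table 1 follows from Proposition 1.

## 5 Conclusion and Future Work

Under DP, the best exponent of SD-efficiency grows like $n\epsilon/\sqrt m$, and neutrality or $1$-Pareto efficiency reduces it to $n\epsilon/m$. Neutrality is therefore a substantive assumption in upper bounds for this axiom. We have not proved a lower bound matching Theorem 4. It would also be interesting to find the smallest $m$ at which neutrality has a cost, and to construct the matrices of Lemma 2 explicitly.

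## A Missing Proofs in Section 3

### A.1 Tools for the upper bounds

In Proposition 1 and Theorems 2 and 3, we may assume that all probabilities $f_P(a)$ are positive. Indeed, $f^w=(1-w)f+wu$ inherits $\epsilon$-DP, neutrality, and $\beta$-Pareto efficiency for $\beta\leqslant1$. It has $\gamma(f^w)\geqslant(1-w)\gamma(f)$, so we can let $w\to0$.

Fix such an $\epsilon$-DP rule. Put $\ell_a(P)=-\ln f_P(a)$, which changes by at most $\epsilon$ when one vote changes. For a distribution $\mu$ over votes, put $D_a(\mu)=\mathbb E_{P\sim\mu^n}\,\ell_a(P)$. Coupling the votes one by one gives
$$|D_a(\mu)-D_a(\nu)|\leqslant n\epsilon\,d_{\rm TV}(\mu,\nu).\tag{2}$$

**Lemma 3.** *Suppose that $z$ certifies $\mu$ and that $D_a(\mu)\leqslant\min_cD_c(\mu)+L+1$ whenever $z_a<0$. Then $\mathcal E(f)\leqslant L+R$.*

*Proof.* Let $t=\epsilon\sqrt{n\ln(4m)/2}$. McDiarmid's inequality [15] gives
$$\Pr\big[|\ell_a(P)-D_a(\mu)|>t\big]\leqslant2e^{-2t^2/(n\epsilon^2)}=\frac1{2m}.$$
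Hence some profile $P$ certified by $z$ has $|\ell_a(P)-D_a(\mu)|\leqslant t$ for all $a$. Some alternative has $\ell_c(P)\leqslant\ln m$, so $\ell_a(P)\leqslant\ln m+L+1+2t$ whenever $z_a<0$. Apply Lemma 1(b). ∎

Let $\Pi$ denote Euclidean projection onto a probability simplex. Thus $\Pi(x)_a=\max\{x_a-t,0\}$, where $t$ makes the coordinates sum to $1$. This map is continuous, and the formula gives three properties.

- (P1) If $\Pi(x)_a>0$, then $x_a>\max_cx_c-1$.
- (P2) $\Pi(x)$ is uniform only if $x$ is a constant vector.
- (P3) On the set where $\Pi(x)$ has a given support, $\Pi$ agrees with an affine map.

Let $\partial B=\{z\in B:\|z\|_\infty=4m\}$. Since $z(A)=0$,
$$\max_az_a>4\quad\text{and}\quad\min_az_a<-4\qquad\text{for all }z\in\partial B.\tag{3}$$

**Lemma 4.** *Let $(\mu_z)_{z\in B}$ be a continuous family of distributions over votes such that every $z\in\partial B$ certifies $\mu_z$. Suppose there is $y\in[0,L]^A$ such that $y-D(\mu_z)$ is a nonconstant vector for every $z\in B$. Then $\mathcal E(f)\leqslant L+R$.*

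*Proof.* The vector $w(z)=u-\Pi(y-D(\mu_z))$ has sum zero, and it is nonzero by (P2). So $z\mapsto4m\,w(z)/\|w(z)\|_\infty$ maps the compact convex set $B$ continuously into $\partial B$. By Brouwer's theorem it has a fixed point $z$, which certifies $\mu_z$.

If $z_a<0$, then $\Pi(y-D(\mu_z))_a>0$. By (P1), for every $c$,
$$D_a(\mu_z)<D_c(\mu_z)+y_a-y_c+1\leqslant D_c(\mu_z)+L+1.$$
Apply Lemma 3. ∎

### A.2 Proof of Proposition 1

**Step 1: a family of votes.** Arrange $A=\{1,\dots,m\}$ on a cycle. For an arc $K$ and an alternative $c$, the *sweep of $K$ toward $c$* lists the elements of $K$ before $c$ in forward order, and then those after $c$ in backward order. If $c\notin K$, it lists all of $K$ in forward order. Every prefix of a sweep omits $c$ and is a disjoint union of an initial and a terminal segment of $K$, possibly empty.

For $a\neq b$ and $i\ne j$, take the complementary arcs $K=\{i+1,\dots,j\}$ and $K'=\{j+1,\dots,i\}$. The vote $\sigma(a,b,i,j)$ lists, from best to worst:

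1. $a$;
2. the sweep of $K$ toward $a$, with $b$ deleted;
3. the reverse of the sweep of $K'$ toward $b$, with $a$ deleted;
4. $b$.

If $a=b$ or $i=j$, let $\sigma(a,b,i,j)$ be an arbitrary fixed vote.

For $x\in\Delta(A)^4$, let $\nu(x)$ be the distribution of $\sigma(a,b,i,j)$ when $a,b,i,j$ are drawn independently from the four components of $x$. For $z\in B$, put $h_c=z_1+\dots+z_c$ and
$$\Phi(z)=\big(\Pi(z),\Pi(-z),\Pi(-h),\Pi(h)\big),\qquad\mu_z=\nu(\Phi(z)).$$
This family is continuous in $z$.

**Step 2: each $z\in\partial B$ certifies $\mu_z$.** Let $(a,b,i,j)$ have positive probability. By (P1) and (3),
$$z_a>3,\qquad z_b<-3,\qquad h_i<\min h+1,\qquad h_j>\max h-1.$$
Thus $a\ne b$. Also $i\neq j$, since $\max h-\min h\geqslant4m$.

The $z$-sum of a cyclic arc $\{s+1,\dots,t\}$ is $h_t-h_s$. So every initial or terminal segment of $K$ has sum at least $-1$, and every such segment of $K'$ has sum at most $1$.

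Let $U$ be an upper set of $\sigma(a,b,i,j)$. One possibility is that $U=\{a\}\cup(X\setminus\{b\})$ for a prefix $X$ of the first sweep. Then $z(U)\geqslant z_a+z(X)\geqslant1$. Otherwise, $A\setminus U=\{b\}\cup(Y\setminus\{a\})$ for a prefix $Y$ of the second sweep. Then $z(U)\geqslant-z_b-z(Y)\geqslant1$.

**Step 3: a volume estimate.** Let $d=m-1$, and define $G:\Delta(A)^4\to\mathbb R^d$ by $G_a(x)=D_a(\nu(x))-D_m(\nu(x))$. This is a polynomial map, and (2) gives
$$|G_a(x)-G_a(x')|\leqslant n\epsilon\|x-x'\|_1\leqslant2n\epsilon\sqrt m\,\|x-x'\|_2.\tag{4}$$

There are at most $16^m$ choices for the four supports of $\Phi(z)$, and $\dim B=d$. By (P3), $\Phi(B)$ is covered by at most $16^m$ sets $Q$, each the intersection of $\Delta(A)^4\subseteq\mathbb R^{4m}$ with an affine subspace of dimension at most $d$.

If $\dim Q<d$, then $G(Q)$ has volume zero. Otherwise, by (4) and Hadamard's inequality, the Jacobian determinant of $G|_Q$ has absolute value at most $(2n\epsilon\sqrt m)^d$. By the Cauchy–Binet formula, $\operatorname{vol}_d(Q)^2$ is the sum of the squared volumes of the $\binom{4m}d\leqslant16^m$ coordinate projections of $Q$. Each projection lies in $\{x\geqslant0:\sum_s x_s\leqslant4\}$, which has volume $4^d/d!\leqslant(4e/d)^d$. Using the area formula and $m\leqslant2d$, we obtain
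$$\operatorname{vol}_d G(\Phi(B))\leqslant16^m\cdot4^m\Big(\frac{8e\,n\epsilon\sqrt m}d\Big)^d\leqslant\Big(\frac{2^{16}e\,n\epsilon}{\sqrt m}\Big)^d<L^d,$$
where $L=2\cdot10^5n\epsilon/\sqrt m$.

Choose $(y_1,\dots,y_d)\in[0,L]^d$ outside $G(\Phi(B))$, and set $y_m=0$. If $y-D(\mu_z)$ were constant, then $G(\Phi(z))$ would equal $(y_1,\dots,y_d)$. Hence Lemma 4 applies. ∎

### A.3 Proof of Proposition 2

One vote changes $\mathsf{top}_a-\mathsf{last}_a$ by at most $2/n$, which gives $\epsilon$-DP. Anonymity and neutrality are immediate. Moving $a$ up cannot lower its score or raise another score, which gives monotonicity. If all voters prefer $a$ to $b$, then $\mathsf{last}_a=\mathsf{top}_b=0$. The score of $a$ is then at least that of $b$, which gives $1$-Pareto efficiency.

At a separated profile, the supports of $\mathsf{top}$ and $\mathsf{last}$ are disjoint. Let their sizes be $s$ and $t$. Some alternative has score at least $1/s$, and some last-ranked alternative $b$ has score at most $-1/t$. Since $1/s+1/t\geqslant4/m$, we get $f_P(b)\leqslant e^{-n\epsilon/m}$. ∎

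### A.4 Proof of Lemma 2

We use two published results.

- *Weil's bound* [20]. If $q>3$ is prime and $\varphi\in\mathbb F_q[t]$ has degree $1$, $2$, or $3$, then $|\sum_{t\in\mathbb F_q}e^{2\pi\mathrm i\varphi(t)/q}|\leqslant2\sqrt q$.
- *Symmetrization and contraction* [12, Lemma 6.3 and Theorem 4.12]. Let $g,g_1,\dots,g_m$ be i.i.d., let $s_1,\dots,s_m$ be independent uniform signs, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. For a bounded separable class of real functions $h$,
$$\mathbb E\sup_h\Big|\sum_a\big(\psi(h(g_a))-\mathbb E\psi(h(g))\big)\Big|\leqslant4\,\mathbb E\sup_h\Big|\sum_as_ah(g_a)\Big|.$$

By Bertrand's postulate, there is a prime $q$ with $m/20000\leqslant q\leqslant m/10000$. Define a random unit vector $g\in\mathbb C^q$ by
$$g(t)=\zeta\,q^{-1/2}\exp\big(2\pi\mathrm i(c_1t+c_2t^2+c_3t^3)/q\big),$$
where $(c_1,c_2,c_3)$ is uniform in $\mathbb F_q^3$ and $\zeta$ is independent and uniform on the unit circle.

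Fix a unit vector $x\in\mathbb C^q$ and let $X=\sqrt q\,g^*x$. Averaging over $c_1$ gives $\mathbb E|X|^2=1$. The equations $t_1+t_2=t_3+t_4$ and $t_1^2+t_2^2=t_3^2+t_4^2$ force $\{t_1,t_2\}=\{t_3,t_4\}$, so $\mathbb E|X|^4\leqslant2$. Hölder's inequality now gives $2^{-1/2}\leqslant\mathbb E|X|\leqslant1$. Averaging over $\zeta$ gives
$$\mathbb E(\operatorname{Re}X)_+=\mathbb E|X|/\pi\in[0.225,\,0.32].$$

Take independent copies $g_1,\dots,g_m$ of $g$. By symmetrization and contraction,
$$\mathbb E\sup_{\|x\|_2=1}\Big|\frac{\sqrt q}m\sum_a(\operatorname{Re}g_a^*x)_+-\mathbb E(\operatorname{Re}X)_+\Big|\leqslant\frac{4\sqrt q}m\,\mathbb E\Big\|\sum_as_ag_a\Big\|_2\leqslant4\sqrt{\frac qm}\leqslant0.04.$$
So the supremum exceeds $0.1$ with probability at most $0.4$. Two of the coefficient triples coincide with probability at most $m^2/(2q^3)\leqslant4\cdot10^{12}/m\leqslant0.4$. Fix an outcome in which neither event occurs. Then, for all $x\in\mathbb C^q$,
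$$0.125\,M(x)\leqslant\sum_a(\operatorname{Re}g_a^*x)_+\leqslant0.42\,M(x),\qquad\text{where }M(x)=\frac{m\|x\|_2}{\sqrt q}.\tag{5}$$

Define real matrices by $g_a^*g_b=T_{ab}+\mathrm iS_{ab}$. Then $S$ is skew-symmetric and $T_{aa}=1$. For $a\ne b$, Weil's bound gives $|g_a^*g_b|\leqslant2/\sqrt q\leqslant\rho$.

Given $v\in\mathbb R^m$, let $x=\sum_bv_bg_b$, so that $g_a^*x=(Tv)_a+\mathrm i(Sv)_a$. Applying (5) to $\pm x$ gives $\|Tv\|_1\leqslant0.84M(x)$. Applying it to $\pm\mathrm ix$ shows that the positive and negative parts of $Sv$ each have $\ell_1$-norm at least $0.125M(x)$. Subtracting $c\mathbf 1$ cannot shrink both parts. Hence $\|Sv-c\mathbf 1\|_1\geqslant0.125M(x)$, and (1) follows. ∎

### A.5 Proof of Proposition 3

For $m<10^{13}$, Proposition 2 suffices, because $1/m\geqslant10^{-7}/\sqrt m$. Assume $m\geqslant10^{13}$, so that $16\rho\leqslant\tau$. Anonymity is immediate.

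**Privacy.** Changing one vote adds to $v$ a vector $\delta$ with sum zero and $\|\delta\|_1\leqslant3/n$. The first two terms of $F$ together change by at most $2\rho\|\delta\|_1$ in each coordinate. The third changes by at most $8\rho\|\delta\|_\infty\leqslant4\rho\|\delta\|_1$. So each $F_a$ changes by at most $18\rho/n$, and the rule is $\epsilon$-DP.

**Monotonicity.** If the change moves $a$ up, then $\delta_b\geqslant0$ for all $b\ne a$, and so $\delta_a=-\|\delta\|_1/2$. The third term raises $F_b-F_a$ by at least $4\rho\|\delta\|_1$, and the first two lower it by at most that amount. Hence the probability of $a$ does not decrease.

**Efficiency.** Let the profile be separated. The vector $v$ has sum zero, and its sum over the support of $\mathsf{top}$ is at most $-1/2$. Thus $1\leqslant\|v\|_1\leqslant2$.

Put $c=\min_aF_a$ and $\Gamma=\langle\mathsf{last},F\rangle-c$. Since $\mathsf{last}=v+(\mathsf{top}+u)/2$ and $\langle\mathsf{top},F\rangle\geqslant c$,
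$$\Gamma\geqslant\langle v,F\rangle+\frac{\|F-c\mathbf 1\|_1}{2m}\geqslant\tau\langle v,\operatorname{clip}(v-Tv)\rangle+\frac{\|F-c\mathbf 1\|_1}{2m}.\tag{6}$$
The second inequality uses $\langle v,Sv\rangle=0$. We show that $\Gamma\geqslant\tau/(2m)$.

*Case 1: $\|Tv\|_1\leqslant1/8$.* Every real $t$ satisfies $t\operatorname{clip}(t)\geqslant|t|/m-1/(4m^2)$. With $x=v-Tv$, we have $\|x\|_1\geqslant7/8$, and so
$$\langle v,\operatorname{clip}x\rangle=\langle x,\operatorname{clip}x\rangle+\langle Tv,\operatorname{clip}x\rangle\geqslant\frac{7/8-1/4-1/8}m=\frac1{2m}.$$
The claim follows from (6).

*Case 2: $\|Tv\|_1>1/8$.* We have $\|F-Sv\|_1\leqslant\tau+16\rho\leqslant2\tau$, so (1) gives $\|F-c\mathbf 1\|_1\geqslant1/56-2\tau$. The last inner product in (6) is at least $-2/m$. Therefore
$$\Gamma\geqslant\frac{1/112-3\tau}m\geqslant\frac\tau{2m}.$$

In both cases, some $b$ with $\mathsf{last}_b>0$ has $F_b-c\geqslant1/(800m)$. Its probability is at most
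$$\exp\Big(-\frac{n\epsilon}{36\rho\cdot800m}\Big)\leqslant\exp\big(-10^{-7}n\epsilon/\sqrt m\big).\qquad∎$$

## B Missing Proofs in Section 4

### B.1 Proof of Proposition 4

(a) Return a uniform alternative with probability $m\beta$, and run SkewEXP otherwise. This rule is $\epsilon$-DP. Every alternative has probability at least $\beta$, so it is $\beta$-Pareto efficient. Lemma 1(a) applies with $\theta=\beta+\exp(-10^{-7}n\epsilon/\sqrt m)$.

(b) Fix $P$, and let $W$ contain the alternatives whose Borda score is less than $n$ below the maximum. Then $\gamma:=f_P(W)\geqslant1-me^{-n\epsilon/(2m-2)}$. Suppose that some lottery $\xi$ has $\gamma\xi(U)>f_P(U)$ for all $U\in\mathcal U(P)$.

Let $z_a=\gamma\xi(a)-f_P(a)\mathbf 1[a\in W]$. Then $z$ has sum zero, has positive sum on every upper set, and is negative only within $W$. Let $Z>0$ be the sum of its positive coordinates. By the choice of $W$, we have $\sum_az_a\mathsf{Borda}(a)<nZ$.

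The same sum equals the total of $z(U)$ over all votes and their upper sets. If $z_a>0$, then $a$ is last in no vote, and in each vote the upper set ending at $a$ has $z(U)\geqslant z_a$. So the total is at least $nZ$, a contradiction. ∎

### B.2 Proof of Theorem 2

Let $m\geqslant4$. Name the alternatives $a_1,b_1,\dots,a_k,b_k$, with one more alternative $o$ if $m$ is odd. A *bracket vote* has the form
$$a_i\succ a_j\succ(\text{middle})\succ b_j\succ b_i,\qquad i\ne j,$$
where the middle lists the remaining alternatives and keeps the two members of each pair adjacent, in either order. We call pairs $i$ and $j$ its *brackets*.

Let $\mu_0$ be uniform on bracket votes. For odd $m$, obtain $\mu_1$ by moving $o$ to the last place, and put $\mu_t=(1-t)\mu_0+t\mu_1$ for $t\in[0,1]$. For even $m$ we use only $t=0$.

Neutrality gives $D_{\sigma a}(\sigma\mu)=D_a(\mu)$. Since $\mu_t$ is invariant under permuting the pairs, neither $D_{a_i}(\mu_t)$ nor $D_{b_i}(\mu_t)$ depends on $i$. With probability $1-2/k$, pair $1$ is not a bracket, and conditional on this event $\mu_t$ is invariant under exchanging $a_1$ and $b_1$. By (2),
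$$|D_{a_1}(\mu_t)-D_{b_1}(\mu_t)|\leqslant L:=2n\epsilon/k.\tag{7}$$

For odd $m$, let $\phi(t)=D_o(\mu_t)-D_{b_1}(\mu_t)$. This function is continuous, so one of the following cases holds.

1. *$m$ is even or $\phi(0)\geqslant0$.* Take $t=0$, $z_{a_i}=2$, $z_{b_i}=-2$, and $z_o=0$ if $o$ exists.
2. *$\phi(t)=0$ for some $t$.* Take this $t$, $z_{a_i}=2+1/k$, $z_{b_i}=-2$, and $z_o=-1$.
3. *$\phi(1)\leqslant0$.* Take $t=1$, $z_o=1-m$, and $z=1$ elsewhere.

In each case $z\in B$ certifies $\mu_t$. This is clear in case 3, where $o$ is always last. In cases 1 and 2, consider an upper set $U\ne\{a_i\}$ of a vote with brackets $i,j$. If $b_j\notin U$, then $U$ consists of $a_i$, $a_j$, some whole pairs, at most one half of a pair, and possibly $o$. So $z(U)\geqslant4-2-1=1$. If $b_j\in U$, then $A\setminus U$ is $\{b_i\}$ or, in case 2 only, $\{b_i,o\}$ or $\{o\}$. Again $z(U)\geqslant1$.

By (7) and the condition on $\phi$, every $a$ with $z_a<0$ has $D_a(\mu_t)\leqslant\min_cD_c(\mu_t)+L$. Lemma 3 gives $\mathcal E(f)\leqslant L+R$.

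For $m\leqslant3$, Proposition 1 gives an upper bound of the stated order. The matching lower bound comes from Proposition 2 and the uniform rule. ∎

### B.3 Proof of Theorem 3

Arrange $A=\{1,\dots,m\}$ on a cycle. A *descent* of a vote is an index $c$ such that $c+1$, taken modulo $m$, is ranked above $c$. Let $\mathcal F$ be the set of votes with at most three descents. For $\sigma\in\mathcal F$, let $M_\sigma(z)$ be the minimum of $z(U)$ over the upper sets of $\sigma$. Define the continuous family $\mu_z=\Pi\big((M_\sigma(z))_{\sigma\in\mathcal F}\big)$.

We first show that each $z\in\partial B$ certifies $\mu_z$. Choose $a$ maximizing $z_a$ and $b$ minimizing $z_b$. List the other alternatives in cyclic order. As in the cycle lemma [7], rotate this list so that it starts just after a prefix, possibly empty, of minimum $z$-sum. Every prefix of the rotated list then has sum at least $\min\{0,-z_a-z_b\}$.

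Put $a$ before this list and $b$ after it, obtaining a vote $\sigma$. By (3), $M_\sigma(z)\geqslant\min\{z_a,-z_b\}>4$. An index $c$ can be a descent only if $c=b$, or $c+1=a$, or $c+1$ starts the rotated list. So $\sigma\in\mathcal F$. By (P1), every vote $\sigma'$ in the support of $\mu_z$ has $M_{\sigma'}(z)>3$, as required.

Next, let $n_c(P)$ count the votes of $P$ with a descent at $c$. After changing those votes, all voters can be made to prefer $c$ to $c+1$. Thus DP and $\beta$-Pareto efficiency give
$$\ell_c(P)-\ell_{c+1}(P)\leqslant2\epsilon\,n_c(P)+\ln(1/\beta).$$
Let $C=\{1,3,\dots,2k-1\}$. Profiles drawn from $\mu_z^n$ have $\sum_cn_c(P)\leqslant3n$. Hence, for all $z\in B$,
$$\sum_{c\in C}\big(D_c(\mu_z)-D_{c+1}(\mu_z)\big)\leqslant6n\epsilon+k\ln(1/\beta).\tag{8}$$

Take any $L>6n\epsilon/k+\ln(1/\beta)$, and let $y$ equal $L$ on $C$ and $0$ elsewhere. If $y-D(\mu_z)$ were constant, the left side of (8) would equal $kL$, a contradiction. Lemma 4 gives $\mathcal E(f)\leqslant L+R$, and letting $L$ decrease proves the first claim.

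Together with Proposition 1, this gives the upper bound in the second claim. For the lower bound, take the best of the uniform rule, TopLastEXP, and the rule of Proposition 4(a). The last is not needed when $\beta>1/m$, since then $\ln(1/\beta)<\ln m$. ∎

### B.4 Proof of Theorem 4

Split the voters into $\lfloor n/2\rfloor$ couples, with at most one voter left over. Couple $s$ casts two bracket votes with brackets $s$ and $s+1$ modulo $k$, and with mutually reversed middles. The remaining voter, if any, casts any bracket vote. This profile $P$ is certified by the vector from case 1 of Appendix B.2.

Let $t=4\lceil n/(2k)\rceil+1$. For distinct alternatives $x,y$, a couple contributes zero to the majority margin of $x$ over $y$ unless $x$ or $y$ belongs to one of its brackets. At most $t-1$ couples are of the latter kind.

Move $x$ to the top in both votes of any $t$ couples. Its margin over every $y$ becomes at least $2t-2(t-1)-1>0$. If there are fewer than $t$ couples, move $x$ to the top in all $n\leqslant2t$ votes instead. Thus any alternative can be made the Condorcet winner by changing at most $2t$ votes. Moving it to the bottom makes it the Condorcet loser in the same way.

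Now make $x$ the Condorcet winner or $y$ the Condorcet loser, according to which axiom $f$ satisfies. That axiom and DP give $f_P(x)\geqslant\alpha e^{-4t\epsilon}f_P(y)$ for all $x\ne y$. So every alternative has probability at least $\alpha e^{-4t\epsilon}/m$ at $P$. Since $4t\leqslant8n/k+20$, Lemma 1(b) gives the result. ∎
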